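# REGULARIZATION OF PONTRYAGIN'S PRINCIPLE BY A ROUGH PRICE: GENERIC EXISTENCE AND FINITENESS OF EXTREMALS IN NONCONVEX PARABOLIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control problems for semilinear parabolic equations with an arbitrary compact control set, pointwise state constraints and mixed integral constraints. A term $w(t)\cdot v$ is added to the cost. For almost every continuous function $w$, in the sense of prevalence, every qualified relaxed extremal is an ordinary control, around which the Hamiltonian grows quadratically in $L^1$. Under a constraint qualification, feasible problems therefore have solutions without any convexity. Suppose in addition that the state constraint is imposed away from the controlled boundary, or that the state equation is linear. Then, for almost every small perturbation of the target in a sufficiently large finite-dimensional space, there are only finitely many Pontryagin extremals. Each of them either is a strong local solution with quadratic growth in $L^1$ or admits quadratic descent. The roughness of $w$ matters: existence can fail on an open set of $C^1$ prices.

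**Key words.** Pontryagin's principle, semilinear parabolic equations, local solutions, nonconvex control sets, state constraints, prevalence, regularization by noise

**AMS subject classifications.** 49K20, 49J20, 49K40, 60H50

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. A boundary control $v$ acts through the equation

$$\partial_ty+Ay+f(x,t,y)=0\ \text{ in }Q,\qquad \partial_{n_A}y+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0, \tag{1.1}$$

and is subject to the constraints

$$v\in\mathcal V:=\{v:\Sigma\to\mathbb R^k\text{ measurable}\mid v(s,t)\in V(s,t)\text{ a.e.}\},\tag{1.2}$$

$$y|_D\in\mathcal C,\tag{1.3}$$

$$\int_\Sigma\Psi_i(s,t,y,v)=0\quad(1\le i\le m_0),\qquad \int_\Sigma\Psi_i(s,t,y,v)\le0\quad(m_0<i\le m).\tag{1.4}$$

The sets $V(s,t)$ are compact and otherwise arbitrary; they may be finite. Problem $(P_{w,\zeta})$ is to minimize, subject to (1.1)–(1.4),

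$$J_{w,\zeta}(v)=\int_Q[F(x,t,y)+\zeta y]+\int_\Sigma[G(s,t,y,v)+w(t)\cdot v]+\int_\Omega L(x,y(T)).$$

We call $w\in C([0,T];\mathbb R^k)$ the *price* of the control. It depends on time only. For a quadratic tracking cost, $\zeta\in L^\infty(Q)$ is a shift of the target.

Casas, Raymond and Zidani [6], following [4, 20], proved Pontryagin's principle for every solution of such a problem that is local in the sense of $L^\sigma$, $\sigma<\infty$. The strength of the principle is that it needs no convexity. But without convexity it leaves three questions open.

- Is there a solution at all? Existence is a hypothesis in [6].
- How many controls satisfy the principle?
- Which of them are local solutions?

We answer these questions for almost every cost.

Theorem 2.1 concerns the price alone. For almost every continuous $w$, no qualified extremal chatters, and the minimum condition always holds with quadratic growth in $L^1$. Existence follows under a constraint qualification.

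Theorem 2.2 also perturbs $\zeta$ in a finite-dimensional space. It requires that $D$ avoid the lateral boundary or that the equation be linear (for $N=2$ a linear boundary condition suffices). Under the constraint qualification, the extremals then form a finite set and each of them is nondegenerate. As a consequence, $L^\sigma$-local solutions are strong local solutions with quadratic growth. When the constraints involve only the control, a second order necessary condition becomes sufficient.

Unlike [6], we assume that the controls are bounded, that $A$ has no lower order terms, and that the data are locally bounded and $C^{1,1}$ in $y$. As in [6], the data are only measurable in $(x,t)$.

Generic existence of *global* minimizers of nonconvex problems is a classical subject [1, 17]. The closest result we know is that of Domínguez Corella and Wachsmuth [11]. For control-affine problems, they show that a Baire-generic linear perturbation in $L^\infty$ produces a strict bang-bang global minimizer. That result gives no growth rate and does not concern the other extremals.

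Quadratic growth in $L^1$ is usually derived from a structural assumption on the switching function, of the form $|\{|\bar p|\le\varepsilon\}|\le C\varepsilon$, together with a second order condition [7, 9, 10]. Both are hypotheses on the unknown solution. So are the sufficient conditions for state-constrained parabolic problems in [5]. Here the structural estimate is proved, for all qualified extremals at once.

The mechanism is that a singular arc would force the adjoint state to cancel the price on a set of positive measure. The adjoint state has some fractional regularity in time, even for measure data, whereas a typical continuous price has none. Since the adjoint state depends on the whole path $w$, the estimate must be uniform over all candidates.

We obtain it by averaging the minimized Hamiltonian along $w$. Averaging along irregular paths was developed for ordinary differential equations by Catellier and Gubinelli [8]. Its formulation through prevalence is due to Galeati and Gubinelli [14]; see also [15]. Section 4.1 adapts their idea, with a self-contained proof. The last step of our argument is a Sard-type argument in the tradition of finite-dimensional optimization [12, 22]. The use of the Weierstrass excess as the measure of growth comes from [19].

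Section 2 states the results. Section 3 treats the state and adjoint equations, Section 4 proves the coercivity of the Hamiltonian, and Section 5 completes the proofs.

## 2. Main results

### 2.1. Assumptions

**(A1)** $Ay=-\sum_{i,j}D_i(a_{ij}(x,t)D_jy)$, with bounded measurable uniformly elliptic coefficients, and $y_0\in C(\overline\Omega)$. The multifunction $V$ is measurable, with nonempty compact values in a fixed closed ball $\mathbb B\subset\mathbb R^k$. The set $D\subset\overline Q$ is compact, possibly empty, and $\mathcal C\subset C(D)$ is closed and convex with nonempty interior.

**(A2)** The functions $f,F,L,g,G,\Psi$ are measurable in the space-time variables, continuous in $(y,v)$, and $C^1$ in $y$. Both $f_y$ and $g_y$ are bounded below. For $y$ in a bounded set and $v\in\mathbb B$, uniformly in the space-time variables:

- these six functions and their $y$-derivatives are bounded;
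- the $y$-derivatives are Lipschitz in $(y,v)$;
- $g$ is Lipschitz in $v$.

The next assumption is not needed in Theorem 2.1.

**(A3)** One of the following holds:

- (a) $D\cap\overline\Sigma=\emptyset$;
- (b) $g=g_1(s,t)y+g_0(s,t,v)$, and either $f$ is affine in $y$ or $N=2$.

A *relaxed control* is a measurable family $\pi=(\pi_{s,t})$ of probability measures with $\pi_{s,t}(V(s,t))=1$. A function of $v$ evaluated at $\pi$ means its integral with respect to $\pi_{s,t}$. The relaxed controls form a convex, weak-star sequentially compact subset $\mathcal R$ of $L^1(\Sigma;C(\mathbb B))^*$; see [23]. The elements of $\mathcal V$, identified with Dirac masses, are called *ordinary*. By [6, Theorem 3.1], each $\pi\in\mathcal R$ has a unique state $y_\pi$, and these states are bounded in $C(\overline Q)$. A control is *feasible* if it satisfies (1.3) and (1.4).

A feasible $\bar\pi\in\mathcal R$ with state $\bar y$ is an *extremal* of $(P_{w,\zeta})$ if there is a nonzero $(\nu,\lambda,\mu)\in\{0,1\}\times\mathbb R^m\times\mathcal M(D)$ with the following two properties. First,

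$$\lambda_i\ge0,\quad\lambda_i\int_\Sigma\Psi_i(\bar y,\bar\pi)=0\quad(i>m_0),\qquad\langle\mu,\chi-\bar y\rangle\le0\quad(\chi\in\mathcal C).\tag{2.1}$$

Second, let $\bar p$ be the solution by transposition (see Section 3.2) of

$$\begin{cases}-\partial_t\bar p+A^*\bar p+f_y\bar p=\nu(F_y+\zeta)+\mu|_Q,\\ \partial_{n_{A^*}}\bar p+g_y\bar p=\nu G_y+\lambda\cdot\Psi_y+\mu|_\Sigma,\\ \bar p(T)=\nu L_y+\mu|_{\overline\Omega\times\{T\}},\end{cases}\tag{2.2}$$

with all derivatives taken at $(\bar y,\bar\pi)$. Then, for a.e. $(s,t)$, the measure $\bar\pi_{s,t}$ is concentrated on the minimizers over $V(s,t)$ of

$$\xi\longmapsto\nu[G(s,t,\bar y,\xi)+w(t)\cdot\xi]-\bar p\,g(s,t,\bar y,\xi)+\lambda\cdot\Psi(s,t,\bar y,\xi).\tag{2.3}$$

The extremal is *qualified* if one can take $\nu=1$. It is an *$R$-extremal* if moreover $|\lambda|+\|\mu\|\le R$. By [6, Corollary 2.3], every $L^\sigma$-local solution, $1\le\sigma<\infty$, is an extremal. The adjoint state constructed there is the one characterized by the Green formula of [6, Theorem 3.6], that is, the solution by transposition.

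Our constraint qualification is the following.

**(Q)** No feasible relaxed control is an extremal with $\nu=0$.

It does not involve the cost. It holds trivially when (1.3) and (1.4) are absent. It also holds when $f$ is affine, $g$ is as in (A3)(b), (1.4) is absent, and some state lies in the interior of $\mathcal C$.

### 2.2. Statement of the main results

A Borel set $\mathcal W\subset C([0,T];\mathbb R^k)$ is *prevalent* [16] if there is a random continuous path $W$ such that $w_0+W\in\mathcal W$ almost surely, for every continuous $w_0$. Prevalence is the translation invariant notion of "almost every" in a Banach space. Prevalent sets are dense.

Set $H(s,t,y,p,\lambda,\xi)=G-pg+\lambda\cdot\Psi$. For an ordinary qualified extremal $\bar v$, the *excess* of $v\in\mathcal V$ is

$$E(v)=\int_\Sigma\big[H(\bar y,\bar p,\lambda,v)-H(\bar y,\bar p,\lambda,\bar v)+w\cdot(v-\bar v)\big].$$

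Pontryagin's principle says that $E\ge0$.

**Theorem 2.1.** *Assume (A1) and (A2). There is a prevalent set $\mathcal W\subset C([0,T];\mathbb R^k)$, depending only on $\Sigma,V,g,G,\Psi$, such that the following holds for every $w\in\mathcal W$.*

*(i) For every $R>0$ there is $c>0$ such that, whenever $\|\zeta\|_\infty\le R$, every $R$-extremal of $(P_{w,\zeta})$ is an ordinary control $\bar v$ and*

$$E(v)\ge c\,\|v-\bar v\|_{L^1(\Sigma)}^2\qquad\text{for all }v\in\mathcal V.\tag{2.4}$$

*(ii) If (Q) holds and some relaxed control is feasible, then $(P_{w,\zeta})$ has a solution for every $\zeta\in L^\infty(Q)$. All solutions of the relaxed problem are ordinary.*

For example, let $V=[-1,1]$ and $g=g_0(s,t,y)-v$, and let $G,\Psi$ be independent of $v$. Changing the sign of $\bar v$ on $\{|\bar p+w|\le\varepsilon\}$ in (2.4) gives the structural estimate $|\{|\bar p+w|\le\varepsilon\}|\le C\varepsilon$.

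Fix finite-dimensional spaces $Z_1\subset Z_2\subset\dots\subset L^\infty(Q)$ whose union is dense in $L^2(Q)$, for instance the polynomials of degree at most $M$.

**Theorem 2.2.** *Assume (A1)–(A3) and (Q), and let $w\in\mathcal W$. There is $M_0$ such that, for every $M\ge M_0$ and Lebesgue almost every $\zeta\in Z_M$ with $\|\zeta\|_\infty\le1$, the following holds for $J=J_{w,\zeta}$.*

*(i) Problem $(P_{w,\zeta})$ has finitely many extremals. All of them are ordinary and qualified.*

*(ii) For each extremal $\bar v$ there is $c>0$ such that exactly one of the following alternatives holds.*

*(G) There is $\varepsilon>0$ such that, for all feasible $v\in\mathcal V$ with $\|y_v-\bar y\|_{L^2(Q)}\le\varepsilon$,*

$$J(v)-J(\bar v)\ge cE(v)\ge c^2\|v-\bar v\|^2_{L^1(\Sigma)}.$$

*(D) There are feasible $v_n\in\mathcal V\setminus\{\bar v\}$, converging to $\bar v$ in $L^1(\Sigma)$, with*

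$$J(v_n)-J(\bar v)\le-cE(v_n)\le-c^2\|v_n-\bar v\|^2_{L^1(\Sigma)}.$$

*(iii) If some relaxed control is feasible, the global solution exists and is unique.*

*Without (Q), assertions (i) and (ii) hold for the $R$-extremals, for any fixed $R$, with $M_0$ depending on $R$.*

### 2.3. Consequences for local solutions

Recall that a *strong* local solution is one that is optimal among feasible controls whose states are uniformly close to $\bar y$.

**Corollary 2.3.** *Assume (A1)–(A3) and (Q), and let $(w,\zeta)$ be as in Theorem 2.2. For a feasible $\bar v\in\mathcal V$, the following are equivalent: $\bar v$ is an $L^\sigma$-local solution for some $\sigma<\infty$; $\bar v$ is a strong local solution; $\bar v$ is an extremal satisfying (G). There are finitely many such controls.*

*Proof.* An $L^\sigma$-local solution is an extremal. It cannot satisfy (D), because the controls are bounded. The other implications follow from the continuity of $v\mapsto y_v$ from $(\mathcal V,\|\cdot\|_{L^1})$ to $C(\overline Q)$. □

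For problems with pointwise and integral control constraints only, the alternative is decided by an explicit test. As in [6], it contains no multiplier for the integral constraints. Put $H^0=G+w\cdot\xi-\bar pg$, and let $z_v$ solve

$$\partial_tz+Az+f_y(\bar y)z=0,\qquad\partial_{n_A}z+g_y(\bar y,\bar v)z=g(\bar y,\bar v)-g(\bar y,v),\qquad z(0)=0.$$

Define

$$\begin{aligned}\mathcal Q(v)={}&\int_\Sigma\Big[H^0(\bar y,v)-H^0(\bar y,\bar v)+\big(H^0_y(\bar y,v)-H^0_y(\bar y,\bar v)\big)z_v+\tfrac12H^0_{yy}(\bar y,\bar v)z_v^2\Big]\\&+\tfrac12\int_Q(F_{yy}-\bar pf_{yy})z_v^2+\tfrac12\int_\Omega L_{yy}z_v(T)^2 .\end{aligned}$$

**Corollary 2.4.** *In the situation of Corollary 2.3, suppose that $D=\emptyset$ and that $\Psi$ is independent of $y$. Suppose also that the second $y$-derivatives of the data exist and are Lipschitz in $(y,v)$, uniformly on bounded sets. Then an extremal $\bar v$ is a local solution if and only if $\mathcal Q(v)\ge0$ for all feasible $v\in\mathcal V$ in some $L^1$-neighborhood of $\bar v$.*

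The proof is in Section 5.4. Smooth prices cannot replace continuous ones in these results, as the next example shows.

**Example 2.5.** Let $\Omega$ be a ball, $T=2$, $A=-\Delta$, $f=0$, $g=-v$ and $y_0=0$. Take $V=\{-1,0\}$ for $t<1$ and $V=\{-1,1\}$ for $t>1$. Impose $y\le0$ on $D=\overline\Omega\times[1,2]$, and let $F=-y$, $G=L=0$. The control $v=-1$ is a Slater point, so (A1)–(A3) and (Q) hold.

Let $w\in C^1([0,2])$ satisfy $w(2)<0$ and $w'>-1/2$, and let $\|\zeta\|_\infty\le1/2$. Every feasible relaxed state is nonpositive on $\overline Q$. Since $\frac d{dt}\int_\Omega y=\int_\Gamma v$, an integration by parts gives

$$J_{w,\zeta}=\int_Q(1+w'-\zeta)|y|+|w(2)|\int_\Omega|y(2)|.$$

The relaxed minimum is therefore attained only with $y=0$, a state that no ordinary control produces. The relaxed problem is linear, so all its extremals are minimizers. Hence $(P_{w,\zeta})$ has no ordinary extremal and no $L^\sigma$-local solution, for an open set of $(w,\zeta)\in C^1\times L^\infty$.

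## 3. State and adjoint equations

Since the states are uniformly bounded, we truncate the data smoothly in $y$ outside a large interval. From now on the bounds in (A2) are thus global. The structure in (A3)(b) is used only on the range of the states.

### 3.1. State equation

For $z=(x,t)$ and $z'=(x',t')$ in $\overline Q$, let $d(z,z')=\max\{|x-x'|,|t-t'|^{1/2}\}$. Denote by $B_r(z)$ the corresponding balls in $\overline Q$, and fix $r_0$ larger than the diameter of $\overline Q$.

Let $\varpi$ be the sum of the measures $dx\,dt$ on $Q$ and $ds\,dt$ on $\Sigma$. An element of $L^\infty(\varpi)$ is a pair consisting of a distributed datum and a boundary datum. For $r\le r_0$ we have $\varpi(B_r)\le Cr^{N+1}$ and $|B_r|\ge cr^{N+2}$. In particular,

$$\sup_z\int d(z,z')^{-b}\,d\varpi(z')<\infty\qquad(b<N+1).\tag{3.1}$$

Let $\mathcal G(z,z')$ be the Green function of $\partial_t+A$ with the conormal boundary condition [3]. It vanishes for $t\le t'$, and $\int_\Omega\mathcal G(x,t;z')\,dx=1$ for $t>t'$. There is $\beta\in(0,1/4]$ such that

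$$0\le\mathcal G(z,z')\le Cd(z,z')^{-N},\tag{3.2}$$

$$|\mathcal G(z,z')-\mathcal G(\tilde z,z')|\le Cd(z,\tilde z)^\beta\big[d(z,z')^{-N-\beta}+d(\tilde z,z')^{-N-\beta}\big],\tag{3.3}$$

and (3.3) also holds in the second variable.

These are the De Giorgi–Nash–Moser estimates [18], valid up to $\Gamma$ by flattening and even reflection. The local sup bound on the ball of radius $d(z,z')/2$, together with conservation of mass, gives (3.2). The local Hölder bound gives (3.3) when $d(z,\tilde z)\le d(z,z')/4$. In the remaining case (3.3) follows from (3.2).

For $\psi\in L^\infty(\varpi)$ and a finite measure $\mathfrak m$ on $\overline Q$, put

$$K\psi(z)=\int\mathcal G(z,z')\psi(z')\,d\varpi(z'),\qquad K^*\mathfrak m(z')=\int\mathcal G(z,z')\,d\mathfrak m(z).$$

By (3.1) and (3.3), $K$ maps $L^\infty(\varpi)$ boundedly into a Hölder space. By Ascoli's theorem, $K^*$ therefore maps weak-star convergent sequences of measures to norm convergent sequences in $L^1(\varpi)$. Equation (1.1) reads

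$$y=y^0-K\big(f(y),g(y,\pi)\big),\qquad y^0(z)=\int_\Omega\mathcal G(z;x',0)\,y_0(x')\,dx'.\tag{3.4}$$

We shall also use the inequality

$$\int d(z,z'')^{-N-\beta}d(z'',z')^{-N}\,d\varpi(z'')\le Cd(z,z')^{-N-\beta}.\tag{3.5}$$

It follows from (3.1), because one of the two distances in the integrand is at least $d(z,z')/2$.

**Lemma 3.1.** *Let $c\in L^\infty(\varpi)$. The equations $y=K(\psi-cy)$ and $p=K^*(\mathfrak m-cp\,\varpi)$ have unique solutions $y\in C(\overline Q)$ and $p\in L^1(\varpi)$. With $C$ depending on $c$ only through $\|c\|_\infty$,*

$$|y(z)|\le C\int d(z,\cdot)^{-N}|\psi|\,d\varpi,\qquad|p(z')|\le C\int d(\cdot,z')^{-N}d|\mathfrak m|,\tag{3.6}$$

$$\int y\,d\mathfrak m=\int p\,\psi\,d\varpi.\tag{3.7}$$

*Proof.* Put $k_a(z,z')=d(z,z')^{-N}e^{-a(t-t')}1_{t>t'}$ for $a\ge0$. Splitting the integral as for (3.5), we find

$$\int k_a(z,z'')k_0(z'',z')\,d\varpi(z'')\le2^Nk_0(z,z')\int_{t''<t}e^{-a(t-t'')}\big[d(z,z'')^{-N}+d(z'',z')^{-N}\big]d\varpi(z'').$$

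By (3.1) and Hölder's inequality, the last integral tends to zero as $a\to\infty$, uniformly in $z,z'$. So for $a$ large, the $n$th term of the Neumann series $\mathcal G-\mathcal Gc\mathcal G+\cdots$ is bounded by $C2^{-n}e^{a(t-t')}k_0$. The series thus defines a kernel bounded by $Cd^{-N}$, which represents both solutions. Uniqueness follows from the same bound on the iterates, and (3.7) from Fubini's theorem. □

### 3.2. Adjoint equation

The solution by transposition of (2.2) is the function $p$ of Lemma 3.1 with

$$c=\bar c:=(f_y,g_y),\qquad\mathfrak m=\big(\nu(F_y+\zeta),\ \nu G_y+\lambda\cdot\Psi_y\big)\varpi+\nu L_y\,dx|_{t=T}+\mu.$$

Indeed, (3.7) is the Green formula that characterizes it.

Let $\mathcal D_n$ be the partition of $[0,T]$ into $2^n$ equal intervals. For $\theta\in L^1(\Sigma)$, let $\theta_n(s,\cdot)$ be the function obtained by averaging $\theta(s,\cdot)$ over each interval of $\mathcal D_n$. With $\alpha=\beta/2$, set

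$$[\![\theta]\!]=\|\theta\|_{L^1(\Sigma)}+\sup_n2^{n\alpha}\|\theta-\theta_n\|_{L^1(\Sigma)}.$$

**Lemma 3.2.** *If $\|\zeta\|_\infty\le R$, every $R$-extremal satisfies*

$$|\bar p(z')|\le C\Big(1+\int d(\cdot,z')^{-N}d|\mu|\Big),\qquad[\![\bar y]\!]+[\![\bar p]\!]\le C,$$

*where $C$ depends only on $R$ and the data.*

*Proof.* The function $p_1=K^*(L_y\,dx|_{t=T})$ is bounded, by conservation of mass. The difference $\bar p-p_1$ solves the equation of Lemma 3.1 with a measure equal to $\mu$ plus a bounded multiple of $\varpi$. This gives the first bound.

Both $\bar y$ and $\bar p$ are potentials, in the first and second variable of $\mathcal G$ respectively, of measures of mass at most $C$. For such a potential $\theta$, (3.1) and (3.3) give

$$\|\theta-\theta_n\|_{L^1(\Sigma)}\le\sum_{I\in\mathcal D_n}\frac1{|I|}\int_\Gamma\int_I\int_I|\theta(s,t)-\theta(s,\tilde t)|\,dt\,d\tilde t\,ds\le C2^{-n\beta/2}.$$

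The $L^1$ norm is bounded by (3.1) and (3.2). □

### 3.3. The relaxed problem

**Lemma 3.3.** *Assume (Q) and fix $w$.*

*(i) If some relaxed control is feasible, the relaxed problem has a solution. Every such solution is a qualified extremal.*

*(ii) There is $R$ such that, whenever $\|\zeta\|_\infty\le1$, every extremal is an $R$-extremal.*

*Proof.* If $\pi_n\to\pi$ weak-star, then (3.4) and the compactness of $K$ show that $y_{\pi_n}\to y_\pi$ uniformly. The cost and the constraint functionals converge as well. This gives existence.

By (3.4), Lemma 3.1 and the implicit function theorem, $\pi\mapsto y_\pi$ is $C^1$ near $\mathcal R$. By (3.7) and measurable selection, the Lagrange condition on the convex set $\mathcal R$ is exactly the minimum condition for (2.3).

It remains to check Robinson's qualification at a solution $\bar\pi$. Linearize the constraint map at $\bar\pi$, take the image of $\mathcal R$, and subtract $\mathcal C\times\{0\}^{m_0}\times\mathbb R_-^{m-m_0}$. We obtain a convex set containing $0$. Since $\mathcal C$ has interior points, this set either has interior points or projects into a hyperplane of $\mathbb R^m$. If $0$ were not an interior point, a nonzero functional $(\mu,\lambda)$ would thus be nonnegative on the set. This would be a multiplier with $\nu=0$, contrary to (Q). The multiplier rule [2, Section 3.1] now gives (i).

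Suppose that (ii) fails. After normalization there are extremals $\pi_n$ with multipliers satisfying $\nu_n\to0$ and $|\lambda_n|+\|\mu_n\|=1$. Along a subsequence, $\pi_n\to\pi$ and $\mu_n\to\mu$ weak-star, and $\lambda_n\to\lambda$.

If $\mathcal C$ contains the ball of radius $\rho$ about $\chi_0$, then (2.1) gives $\rho\|\mu_n\|\le\langle\mu_n,y_{\pi_n}-\chi_0\rangle$. Hence $(\lambda,\mu)\ne0$.

The adjoint states are precompact in $L^1(\varpi)$ by the compactness of $K^*$, and their potentials $(f_y,g_y)$ converge weak-star. We can therefore pass to the limit in the adjoint equation, in (2.1), and in the integrated minimum condition. Then $\pi$ is an extremal with $\nu=0$, a contradiction. □

## 4. Technical results

Write $\theta=(y,p,\lambda)\in\mathbb R^{m+2}$, and introduce the minimized Hamiltonian

$$h(s,t,\theta,\eta)=\min_{\xi\in V(s,t)}\big[H(s,t,\theta,\xi)+\eta\cdot\xi\big],\qquad\eta\in\mathbb R^k.$$

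It is concave in $\eta$, and Lipschitz in $\eta$ with a constant independent of $(s,t,\theta)$. Moreover,

$$|h(s,t,\theta,\eta)-h(s,t,\theta',\eta)|\le C(1+|\theta|+|\theta'|)\,|\theta-\theta'|.\tag{4.1}$$

With $\mathbf e_i$ the unit vectors of $\mathbb R^k$, define the second differences

$$\Delta_\varepsilon(s,t,\theta,\eta)=\varepsilon^{-2}\sum_{i=1}^k\big[2h(\eta)-h(\eta+\varepsilon\mathbf e_i)-h(\eta-\varepsilon\mathbf e_i)\big].$$

They satisfy $0\le\Delta_\varepsilon\le C/\varepsilon$. We shall bound their integrals along $w$ uniformly in $\varepsilon$.

### 4.1. Averaging along a rough price

For $l\ge0$, let $W_l$ be the piecewise affine path whose values at the nodes of $\mathcal D_l$ are standard Gaussian vectors in $\mathbb R^k$. All these vectors are independent. Put

$$W=\sum_{l\ge0}(l+1)^{-2}W_l.$$

Since $\mathbb E\|W_l\|_\infty\le C\sqrt{l+1}$, the series converges uniformly almost surely. Let $P_\tau$ denote convolution in $\eta$ with the centered Gaussian of covariance $\tau\,\mathrm{Id}$.

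**Lemma 4.1.** *Let $\phi(t,\eta)$ be bounded and measurable, with $|P_\tau\phi|\le B/\tau$ for $0<\tau\le2$. Then, for $I\in\mathcal D_n$ and $2\le q<\infty$,*

$$\Big\|\int_I\phi(t,W(t))\,dt\Big\|_{L^q(\mathbb P)}\le C_qB\,2^{-n}(n+1)^4.$$

*Proof.* Let $\mathcal F_l$ be generated by $W_0,\dots,W_{l-1}$, and let $W^l$ be the corresponding partial sum of $W$. The remainder $W(t)-W^l(t)$ is independent of $\mathcal F_l$. It is Gaussian with covariance $\tau_l(t)\mathrm{Id}$, where $\frac12(l+1)^{-4}\le\tau_l(t)\le2$.

Denote the integral by $X$. Then

$$X_l:=\mathbb E[X\mid\mathcal F_l]=\int_IP_{\tau_l(t)}\phi(t,W^l(t))\,dt.$$

In particular $|X_n|\le CB2^{-n}(n+1)^4$, and $X_l\to X$ in $L^q$.

For $l\ge n$, split $X_{l+1}-X_l$ into the contributions of the $2^{l-n}$ intervals of $\mathcal D_l$ contained in $I$. Given $\mathcal F_l$, each contribution is centered and bounded by $CB2^{-l}(l+1)^4$. It depends only on the two values of $W_l$ at the endpoints of its interval. So the even-numbered contributions are conditionally independent, and so are the odd-numbered ones. Hoeffding's inequality yields

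$$\|X_{l+1}-X_l\|_{L^q}\le C_qB\,2^{(l-n)/2}2^{-l}(l+1)^4.$$

Summing over $l\ge n$ proves the lemma. □

For a continuous path $w$, put

$$U_{I,\varepsilon}(s,\theta)=\int_I\Delta_\varepsilon(s,t,\theta,w(t))\,dt.$$

Given $\gamma,\kappa\in(0,1/4)$, let $S(s)=S_{\gamma,\kappa}(s,w)\in[0,\infty]$ be the least constant such that

$$U_{I,\varepsilon}(s,\theta)\le S(s)\,2^{-n(1-\kappa)}(1+|\theta|)^{2\gamma},\tag{4.2}$$

$$|U_{I,\varepsilon}(s,\theta)-U_{I,\varepsilon}(s,\theta')|\le S(s)\,2^{-n(1-\kappa)}(1+|\theta|+|\theta'|)^{2\gamma}|\theta-\theta'|^{\gamma/2}\tag{4.3}$$

for all $n$, all $I\in\mathcal D_n$, all $\varepsilon\in(0,1]$ and all $\theta,\theta'$.

We define $\mathcal W$ as the set of those $w$ for which $S_{\gamma,\kappa}(\cdot,w)\in L^q(\Gamma)$ for all rational $\gamma,\kappa$ and all $q<\infty$. We require this for every integer level of the truncation made at the start of Section 3. Thus $\mathcal W$ depends only on $\Sigma,V,g,G,\Psi$.

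**Proposition 4.2.** *The set $\mathcal W$ is Borel and prevalent.*

*Proof.* The function $S$ is a countable supremum of functions that are measurable in $s$ and continuous in $w$. Hence $\mathcal W$ is Borel.

Fix $w_0$ and $s$, and take $w=w_0+W$. For a smooth function $\phi$,

$$\varepsilon^{-2}[2\phi(\eta)-\phi(\eta+\varepsilon\mathbf e_i)-\phi(\eta-\varepsilon\mathbf e_i)]=-\int_{-1}^1(1-|r|)\,\partial_i^2\phi(\eta+r\varepsilon\mathbf e_i)\,dr.$$

The uniform Lipschitz bound of $h$ in $\eta$ gives $|D^2P_\tau h|\le C\tau^{-1/2}$ and $|D^3P_\tau h|\le C\tau^{-1}$. Together with (4.1), this yields, for $\tau\le2$,

$$|P_\tau\Delta_\varepsilon|\le\frac C\tau,\qquad|P_\tau(\Delta_\varepsilon(\theta)-\Delta_{\varepsilon'}(\theta'))|\le\frac C\tau\big[(1+|\theta|+|\theta'|)|\theta-\theta'|+|\varepsilon-\varepsilon'|\big].$$

These bounds are unchanged by the shift $w_0(t)$.

For $j\in\mathbb Z^{m+2}$, let $O_j=(j+[-2,2]^{m+2})\times(0,1]$. Apply Lemma 4.1 and use $\min(1,a)\le a^\gamma$. On $O_j$ we get

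$$\|U_{I,\varepsilon}(\theta)\|_{L^q(\mathbb P)}\le C_q2^{-n}(n+1)^4,$$

$$\|U_{I,\varepsilon}(\theta)-U_{I,\varepsilon'}(\theta')\|_{L^q(\mathbb P)}\le C_q2^{-n}(n+1)^4(1+|j|)^\gamma\,|(\theta,\varepsilon)-(\theta',\varepsilon')|^\gamma.$$

The field $(\theta,\varepsilon)\mapsto U_{I,\varepsilon}(s,\theta)$ is continuous on $O_j$. Let $N_{I,j}$ be its $C^{\gamma/2}(O_j)$ norm. For $q$ large, Kolmogorov's theorem [21, Theorem I.2.1] gives

$$\|N_{I,j}\|_{L^q(\mathbb P)}\le C_q2^{-n}(n+1)^4(1+|j|)^\gamma.$$

Now $S(s)\le C\sup_{n,I,j}2^{n(1-\kappa)}(1+|j|)^{-2\gamma}N_{I,j}$; when $|\theta-\theta'|\ge1$, (4.3) follows from (4.2). Bounding the supremum by a sum, we obtain, for $q$ large,

$$\mathbb E\,S(s)^q\le C_q\sum_n2^n\big(2^{-n\kappa}(n+1)^4\big)^q\sum_j(1+|j|)^{-\gamma q}<\infty,$$

uniformly in $s$. Integration over $\Gamma$ shows that $w_0+W\in\mathcal W$ almost surely. □

### 4.2. Coercivity of the Hamiltonian

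The rest of the paper is deterministic. In the next proposition $\theta$ is an arbitrary function, and it may depend on $w$.

**Proposition 4.3.** *Let $w\in\mathcal W$ and $R'>0$. There is $C$ such that the following holds for every $\theta:\Sigma\to\mathbb R^{m+2}$ with $[\![\theta]\!]\le R'$.*

*For a.e. $(s,t)$, the function $\xi\mapsto H(s,t,\theta(s,t),\xi)+w(t)\cdot\xi$ has a unique minimizer $\bar v(s,t)$ in $V(s,t)$. For $v\in\mathcal V$, put*

$$u=|v-\bar v|,\qquad e=H(\theta,v)+w\cdot v-h(\theta,w)\ge0.$$

*Then, for every ball $B=B_r(z)$ with $r\le r_0$,*

$$\Big(\int_{B\cap\Sigma}u\Big)^2\le Cr^{N+3/4}\int_{B\cap\Sigma}e.\tag{4.4}$$

*Proof.* **Step 1.** We first prove that

$$\int_{B\cap\Sigma}\Delta_\varepsilon(s,t,\theta(s,t),w(t))\,ds\,dt\le Cr^{N+3/4}\qquad\text{for all }\varepsilon>0.\tag{4.5}$$

For $\varepsilon\ge1$ this follows from $\Delta_\varepsilon\le C$, so let $\varepsilon\le1$. Choose a rational $\gamma$ with $3\gamma(N+1)\le1/8$, and put $\ell=4(N+1)/(\alpha\gamma)$. Then choose a rational $\kappa$ with $\ell\kappa\le1/8$. In particular $\kappa\le\alpha\gamma/4$.

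The set $B\cap\Sigma$ is covered by at most three sets $\Sigma'=\Gamma'\times I_0$, where $I_0\in\mathcal D_{n_0}$, $2^{-n_0}$ is comparable to $r^2$, and $|\Sigma'|\le Cr^{N+1}$. For $n\ge n_0$, let

$$T_n=\int_{\Sigma'}\Delta_\varepsilon(s,t,\theta_n(s,t),w(t))\,ds\,dt.$$

For fixed $\varepsilon$, the function $\Delta_\varepsilon$ is bounded and continuous in $\theta$, and $\theta_n\to\theta$ in $L^1$. So $T_n$ converges to the integral $T_\infty$ of $\Delta_\varepsilon(\theta,w)$ over $\Sigma'$.

Since $\theta_n(s,\cdot)$ is constant on the intervals of $\mathcal D_n$, (4.2) and Hölder's inequality give

$$T_n\le C2^{n\kappa}\int_{\Sigma'}S(s)(1+|\theta_n|)^{2\gamma}\le C2^{n\kappa}|\Sigma'|^{1-3\gamma}.$$

In the same way, applying (4.3) on the intervals of $\mathcal D_{n+1}$,

$$|T_{n+1}-T_n|\le C2^{n\kappa}\int_\Sigma S(s)(1+|\theta_n|+|\theta_{n+1}|)^{2\gamma}|\theta_{n+1}-\theta_n|^{\gamma/2}\le C2^{n(\kappa-\alpha\gamma/2)}.$$

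Hence, for every $n\ge n_0$,

$$T_\infty\le C\big(2^{n\kappa}r^{(N+1)(1-3\gamma)}+2^{-n\alpha\gamma/4}\big).$$

Since $\ell\ge2$, we can take $n\ge n_0$ with $2^{-n}$ comparable to $r^\ell$. The right side is then at most $C(r^{N+3/4}+r^{N+1})$, which proves (4.5).

**Step 2.** Fix $(s,t)$. Let $\bar\xi$ be any minimizer, and let $\xi\in V(s,t)$ have excess $e(\xi)$. Testing the definition of $h$ with $\xi$ and with $\bar\xi$ gives

$$h(w\pm\varepsilon\mathbf e_i)\le h(w)+e(\xi)\pm\varepsilon\xi_i,\qquad h(w\mp\varepsilon\mathbf e_i)\le h(w)\mp\varepsilon\bar\xi_i.$$

Add these inequalities, choose the sign suitably, and sum over $i$. We obtain

$$\varepsilon|\xi-\bar\xi|\le k\,e(\xi)+\varepsilon^2\Delta_\varepsilon.\tag{4.6}$$

Thus the set of minimizers has diameter at most $\varepsilon\Delta_\varepsilon$. By (4.5) with $r=r_0$, the integral of this quantity over $\Sigma$ tends to zero with $\varepsilon$. So the minimizer is unique almost everywhere, and it is measurable by the measurable selection theorem.

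Finally, (4.5) and (4.6) give

$$\varepsilon\int_{B\cap\Sigma}u\le k\int_{B\cap\Sigma}e+C\varepsilon^2r^{N+3/4}.$$

Optimizing in $\varepsilon>0$ yields (4.4). □

## 5. Proofs of the main results

### 5.1. Proof of Theorem 2.1

Let $\bar\pi$ be an $R$-extremal. By Lemma 3.2, Proposition 4.3 applies to $\theta=(\bar y,\bar p,\lambda)$, with $R'$ depending only on $R$ and the data. The function (2.3) therefore has a unique minimizer almost everywhere, so $\bar\pi$ is ordinary. Inequality (2.4) is (4.4) with $r=r_0$. Assertion (ii) follows from (i) and Lemma 3.3(i). □

### 5.2. A Gårding inequality

We now show that the nonconvexity of the problem is confined to finitely many directions. Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto $Z_M$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the $L^2(Q)$ scalar product and norm on $Z_M$.

**Proposition 5.1.** *Assume (A1)–(A3), and let $w\in\mathcal W$ and $R\ge1$. There are $M_0$ and $\Lambda_0$ with the following property. If $M\ge M_0$, $\|\zeta\|_\infty\le1$, and $\bar v$ is an $R$-extremal of $(P_{w,\zeta})$, then*

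$$J_{w,\zeta}(v)-J_{w,\zeta}(\bar v)\ge\tfrac12E(v)-\Lambda_0|\Pi(y_v-\bar y)|^2\tag{5.1}$$

*for every feasible $v\in\mathcal V$.*

*Proof.* Write $\delta=y_v-\bar y$, $u=|v-\bar v|$ and $E=E(v)=\int_\Sigma e$. The constants below do not depend on $\zeta$, $\bar v$, $v$ or $M$.

**Step 1. Expansion of the Lagrangian.** Put

$$\mathcal L(v)=J_{w,\zeta}(v)+\lambda\cdot\int_\Sigma\Psi(y_v,v)+\langle\mu,y_v\rangle.$$

For $\phi=f,F,L$, write $r_\phi=\phi(y_v)-\phi(\bar y)-\phi_y(\bar y)\delta$. The function $\delta$ solves $\delta=K(\bar\psi-\bar c\delta)$, where

$$\bar\psi=-r_f\ \text{ in }Q,\qquad\bar\psi=-[g(y_v,v)-g(\bar y,\bar v)-g_y(\bar y,\bar v)\delta]\ \text{ on }\Sigma.$$

The Green formula (3.7) gives the following identity, in which the arguments $\bar p,\lambda$ of $H$ are omitted:

$$\begin{aligned}\mathcal L(v)-\mathcal L(\bar v)={}&E+\int_Q(r_F-\bar p\,r_f)+\int_\Omega r_L+\int_\Sigma\big[H_y(\bar y,v)-H_y(\bar y,\bar v)\big]\delta\\&+\int_\Sigma\big[H(y_v,v)-H(\bar y,v)-H_y(\bar y,v)\delta\big].\end{aligned}\tag{5.2}$$

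Under (A3)(a), Lemma 3.2 bounds $\bar p$ in a fixed neighborhood of $\overline\Sigma$. Under (A3)(b), the function $g$ contributes nothing to the two integrals over $\Sigma$.

Define the measure $\omega=\varpi+dx|_{t=T}+|\bar p|\,dx\,dt$, omitting the last term if $f$ is affine. By (2.1), $J_{w,\zeta}(v)-J_{w,\zeta}(\bar v)\ge\mathcal L(v)-\mathcal L(\bar v)$ for feasible $v$. In both cases of (A3) we conclude that

$$J_{w,\zeta}(v)-J_{w,\zeta}(\bar v)\ge E-C\mathcal N(\delta),\qquad\mathcal N(\phi):=\int\phi^2d\omega+\int_\Sigma u|\phi|.\tag{5.3}$$

Moreover,

$$\omega(B_r(z))\le Cr^N\qquad(z\in\overline\Sigma,\ r\le r_0).\tag{5.4}$$

Only the term $|\bar p|\,dx\,dt$ needs comment. Under (A3)(a), $\bar p$ is bounded near $\overline\Sigma$ and bounded in $L^1(Q)$. In general Lemma 3.2 gives $\int_{B_r}|\bar p|\,dx\,dt\le Cr^2$, which suffices when $N=2$.

**Step 2. A potential estimate.** Put

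$$\mathcal Pu(z)=\int_\Sigma d(z,z')^{-N-\beta}u(z')\,dz'.$$

We claim that

$$\mathcal N(\mathcal Pu)\le CE.\tag{5.5}$$

Let $r_j=2^{-j}r_0$ and $u_j(z)=\int_{B_{r_j}(z)\cap\Sigma}u$. Then $\mathcal Pu\le C\sum_jr_j^{-N-\beta}u_j$. By (4.4), Fubini's theorem and (5.4),

$$\int u_j^2\,d\omega\le Cr_j^{N+3/4}\int_\Sigma e(z')\,\omega(B_{r_j}(z'))\,dz'\le Cr_j^{2N+3/4}E.$$

Hence $\|\mathcal Pu\|_{L^2(\omega)}\le C\sum_jr_j^{3/8-\beta}E^{1/2}\le CE^{1/2}$, since $\beta\le1/4$.

Next, cover $\Sigma$ by balls $B$ of radius $r_j$ whose doubles have bounded overlap. By (4.4),

$$\int_\Sigma u\,u_j\le\sum_B\Big(\int_{2B\cap\Sigma}u\Big)^2\le Cr_j^{N+3/4}E.$$

So $\int_\Sigma u\,\mathcal Pu\le C\sum_jr_j^{3/4-\beta}E\le CE$, and (5.5) follows.

**Step 3. Compactness.** We can also write $\delta=K(\psi-c\delta)$. Here $c$ is the mean value of $(f_y,g_y(\cdot,v))$ between $\bar y$ and $y_v$, and

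$$\psi=0\ \text{ in }Q,\qquad\psi=g(\bar y,\bar v)-g(\bar y,v)\ \text{ on }\Sigma.$$

Since $|\psi|\le Cu$, Lemma 3.1 gives

$$|\delta(z)|\le C\int_\Sigma d(z,z')^{-N}u(z')\,dz'\le C\mathcal Pu(z).\tag{5.6}$$

In particular $\|\delta\|^2_{L^2(Q)}\le CE$.

For $0<\rho\le\min(1,r_0)$, let $\delta_\rho(z)$ be the mean of $\delta$ over $B_\rho(z)\cap Q$. The mean of $d(\cdot,z')^{-N-\beta}$ over this set is at most $C\max\{\rho,d(z,z')\}^{-N-\beta}$. Therefore (3.3), (5.6) and (3.5) yield

$$|\delta-\delta_\rho|(z)\le C\rho^\beta\int d(z,\cdot)^{-N-\beta}(|\psi|+|\delta|)\,d\varpi\le C\rho^\beta\mathcal Pu(z).$$

Using (5.5), the bound $\|u\|_{L^1}^2\le CE$ and Young's inequality, we obtain

$$\mathcal N(\delta)\le C\rho^\beta E+C_\rho\|\delta_\rho\|_\infty^2.$$

Now $\delta_\rho(z)=\int_Q\chi_z\delta$, where the normalized indicator functions $\chi_z$, $z\in\overline Q$, form a compact subset of $L^2(Q)$. Hence $\epsilon_M:=\sup_z\|\chi_z-\Pi\chi_z\|_{L^2}$ tends to zero as $M\to\infty$, and

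$$\|\delta_\rho\|_\infty\le C_\rho|\Pi\delta|+C\epsilon_ME^{1/2}.$$

Choosing first $\rho$ small and then $M_0$ large, we get $C\mathcal N(\delta)\le\frac12E+\Lambda_0|\Pi\delta|^2$ in (5.3). □

### 5.3. Proof of Theorem 2.2

If (Q) holds, choose $R\ge1$ as in Lemma 3.3(ii). It is then enough to treat $R$-extremals, and these are ordinary by Theorem 2.1. Fix $M\ge M_0$, and put $Z=Z_M$ and $\Lambda=\Lambda_0+1$. We may assume that some ordinary control is feasible, since otherwise there is no $R$-extremal.

**Step 1. Parametrization of the extremals.** Write $Y(v)=\Pi y_v$, so that $J_{w,\zeta}=J_{w,0}+(\zeta,Y)$ for $\zeta\in Z$. For $b\in Z$, define

$$\Theta_b(v)=(b,Y(v))-\tfrac12|Y(v)|^2-\frac{J_{w,0}(v)}{2\Lambda},\qquad\varphi(b)=\sup_{v\in\mathcal V\text{ feasible}}\Theta_b(v).$$

The function $\varphi$ is finite and convex.

To an $R$-extremal $\bar v$ of $(P_{w,\zeta})$, with $\zeta\in Z$ and $\|\zeta\|_\infty\le1$, associate the point

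$$b=\bar Y-\frac\zeta{2\Lambda},\qquad\bar Y=Y(\bar v).$$

Let $\mathcal S$ be the bounded set of all points obtained in this way. By (5.1), every feasible $v$ satisfies

$$2\Lambda[\Theta_b(\bar v)-\Theta_b(v)]=J_{w,\zeta}(v)-J_{w,\zeta}(\bar v)+\Lambda|Y(v)-\bar Y|^2\ge\tfrac12E(v)+|Y(v)-\bar Y|^2.\tag{5.7}$$

By (2.4), $\bar v$ is the unique maximizer of $\Theta_b$. So $b$ determines $\bar v$, and hence also $\zeta$.

Since $\Theta_{b+\eta}=\Theta_b+(\eta,Y)$, (5.7) gives

$$0\le\varphi(b+\eta)-\varphi(b)-(\eta,\bar Y)\le\tfrac\Lambda2|\eta|^2.$$

Thus $\nabla\varphi(b)=\bar Y$. Adding the inequalities (5.7) for two points $b,b'\in\mathcal S$ gives $|\bar Y-\bar Y'|^2\le\Lambda(b-b',\bar Y-\bar Y')$. Consequently the map

$$\mathcal T(b)=2\Lambda(\nabla\varphi(b)-b)$$

is Lipschitz on $\mathcal S$. The $R$-extremals of $(P_{w,\zeta})$ are in one-to-one correspondence with the points $b\in\mathcal S$ such that $\mathcal T(b)=\zeta$.

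**Step 2. Finiteness and nondegeneracy.** Extend $\mathcal T$ to a Lipschitz map of $Z$ into itself. By the area formula [13], almost every $\zeta$ has finitely many preimages in the bounded set $\mathcal S$. This proves (i).

By the theorems of Rademacher, Lebesgue and Alexandrov [13], every $b\in\mathcal S$ outside a null set has three properties. The map $\mathcal T$ is differentiable at $b$; the point $b$ is a density point of $\overline{\mathcal S}$; and

$$\varphi(b+\eta)=\varphi(b)+(\eta,\bar Y)+\tfrac12(\mathsf B\eta,\eta)+o(|\eta|^2)\tag{5.8}$$

for a symmetric operator $\mathsf B\ge0$.

We record a consequence of (5.8). Suppose that $b'\to b$ and that $Y'$ satisfies

$$\varphi(b'+\eta)\ge\varphi(b')+(\eta,Y')-|b'-b|^3\qquad\text{for all }\eta.$$

Then

$$Y'=\bar Y+\mathsf B(b'-b)+o(|b'-b|).\tag{5.9}$$

To see this, take $|\eta|=\epsilon|b'-b|$, apply (5.8) at $b'$ and at $b'+\eta$, and let first $b'\to b$ and then $\epsilon\to0$.

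Apply (5.9) with $b'\in\mathcal S$ and $Y'=\nabla\varphi(b')$. Since $b$ is a density point, we get $D\mathcal T(b)=2\Lambda(\mathsf B-\mathrm{Id})$.

A Lipschitz map sends null sets to null sets. By the area formula, it also sends the set where its Jacobian vanishes to a null set. Hence, for almost every $\zeta$, every $b\in\mathcal S$ with $\mathcal T(b)=\zeta$ satisfies (5.8), and $1$ is not an eigenvalue of $\mathsf B$. Fix such $\zeta$ and $b$, and write $J=J_{w,\zeta}$.

**Step 3. If all eigenvalues of $\mathsf B$ are less than $1$, then (G) holds.** There is $c_1>0$ such that

$$\varphi(b+\eta)\le\varphi(b)+(\eta,\bar Y)+\tfrac12(1-c_1)|\eta|^2$$

for small $\eta$. Let $v$ be feasible with $\|y_v-\bar y\|_{L^2(Q)}$ small, and take $\eta=Y(v)-\bar Y$. From $\Theta_b(v)+(\eta,Y(v))\le\varphi(b+\eta)$ we deduce

$$\Theta_b(\bar v)-\Theta_b(v)\ge\tfrac12(1+c_1)|\eta|^2.$$

The identity in (5.7) turns this into $J(v)-J(\bar v)\ge c_1\Lambda|\eta|^2$. Together with (5.1), it gives

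$$\tfrac12E(v)\le(1+c_1^{-1})\,[J(v)-J(\bar v)].$$

With (2.4), this is (G).

**Step 4. If $\mathsf B$ has an eigenvalue $\vartheta>1$, then (D) holds.** Let $\eta_0$ be a unit eigenvector for $\vartheta$. For small $\tau>0$, choose a feasible $v_\tau\in\mathcal V$ with

$$\Theta_{b+\tau\eta_0}(v_\tau)\ge\varphi(b+\tau\eta_0)-\tau^3.$$

By (5.9), $Y(v_\tau)-\bar Y=\tau\vartheta\eta_0+o(\tau)$. By (5.8),

$$\Theta_b(\bar v)-\Theta_b(v_\tau)=\varphi(b)-\varphi(b+\tau\eta_0)+\tau(\eta_0,Y(v_\tau))+O(\tau^3)=\tfrac12\vartheta\tau^2+o(\tau^2).$$

Inserting both expansions in (5.7), we find

$$J(v_\tau)-J(\bar v)=-\Lambda\vartheta(\vartheta-1)\tau^2+o(\tau^2),\qquad E(v_\tau)\le C\tau^2.$$

With (2.4), this gives (D). The alternatives (G) and (D) exclude each other, so (ii) is proved.

**Step 5. Uniqueness.** A global solution exists by Theorem 2.1. The optimal value is a concave function of $\zeta\in Z$, and $Y(\bar v)$ is a supergradient for every solution $\bar v$. At almost every $\zeta$ this function is differentiable, so all solutions have the same $Y$. They are $R$-extremals and have the same cost. By (5.1) and (2.4), they coincide. □

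### 5.4. Proof of Corollary 2.4

We keep the notation of Section 5.2. Here $\bar p$ is bounded, and $\|\delta\|_\infty\to0$ as $v\to\bar v$ in $L^1$.

The difference $\delta-z_v$ solves the equation of Lemma 3.1 with potential $\bar c$ and source $(\bar c-c)\delta$. This source is bounded by $C\|\delta\|_\infty(|\delta|+u1_\Sigma)$. Hence (3.6), (5.6) and (3.5) give

$$|\delta|+|z_v|\le C\mathcal Pu,\qquad|\delta-z_v|\le C\|\delta\|_\infty\mathcal Pu.$$

Expand the remainders in (5.2) to second order, and replace $\delta$ by $z_v$. The total error is at most $C\|\delta\|_\infty\mathcal N(\mathcal Pu)$, which is $o(E)$ by (5.5). Since $\Psi$ does not depend on $y$, the terms containing $\lambda$ on the two sides of (5.2) cancel. Thus

$$J_{w,\zeta}(v)-J_{w,\zeta}(\bar v)=\mathcal Q(v)+o(E(v))\qquad\text{as }v\to\bar v\text{ in }L^1(\Sigma).$$

In case (G), $\mathcal Q(v)\ge\frac c2E(v)\ge0$ for feasible $v$ near $\bar v$. In case (D), $\mathcal Q(v_n)<0$ for large $n$. Corollary 2.3 completes the proof. □

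## References

[1] J. Baranger and R. Temam, Nonconvex optimization problems depending on a parameter, SIAM J. Control, 13 (1975), 146–152.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[3] J. Choi and S. Kim, Green's function for second order parabolic systems with Neumann boundary condition, J. Differential Equations, 254 (2013), 2834–2860.

[4] E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim., 35 (1997).

[5] E. Casas, M. Mateos and A. Rösch, New second order sufficient optimality conditions for state constrained parabolic control problems, arXiv:2401.17621.

[6] E. Casas, J.-P. Raymond and H. Zidani, Pontryagin's principle for local solutions of control problems with mixed control-state constraints, SIAM J. Control Optim., 39 (2000), 1182–1203. Statements are cited with the numbering of the preprint.

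[7] E. Casas, D. Wachsmuth and G. Wachsmuth, Sufficient second-order conditions for bang-bang control problems, SIAM J. Control Optim., 55 (2017), 3066–3090.

[8] R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl., 126 (2016), 2323–2366.

[9] C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, SIAM J. Optim., 28 (2018), 2097–2130.

[10] K. Deckelnick and M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls, Comput. Optim. Appl., 51 (2012), 931–939.

[11] A. Domínguez Corella and G. Wachsmuth, Stability and genericity of bang-bang controls in affine problems, arXiv:2307.05418.

[12] D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc., 139 (2011), 2519–2527.

[13] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

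[14] L. Galeati and M. Gubinelli, Noiseless regularisation by noise, Rev. Mat. Iberoam., 38 (2022); arXiv:2003.14264.

[15] F. A. Harang and N. Perkowski, $C^\infty$ regularization of ODEs perturbed by noise, Stoch. Dyn., 21 (2021).

[16] B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc., 27 (1992), 217–238.

[17] A. D. Ioffe and A. J. Zaslavski, Variational principles and well-posedness in optimization and calculus of variations, SIAM J. Control Optim., 38 (2000), 566–581.

[18] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

[19] A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Amer. Math. Soc., 1998.

[20] J.-P. Raymond and H. Zidani, Pontryagin's principle for state-constrained control problems governed by parabolic equations with unbounded controls, SIAM J. Control Optim., 36 (1998), 1853–1879.

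[21] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[22] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res., 4 (1979), 425–430.

[23] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.
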